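\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Fluctuations of the number of critical points]{Fluctuations of the number of critical points of random holomorphic sections in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Garcia computed the growth rates of the expected number of critical points of a Gaussian section of $\mathcal O(N)\to\CP^m$ as $m\to\infty$. For fixed $N\ge3$, we study how accurately these expectations describe the counts themselves. For every nonempty set of admissible Morse indices, the ratio of the standard deviation to the mean is at least of order $\theta m^{1-N}$, where $\theta$ is the mean critical value. If the expected count is at least $(N-1)^m$ up to a power of $m$, we show that this order is exact, find the constant, and prove a central limit theorem. In particular, the relative fluctuations have order $m^{1-N}$ for the total number of critical points, and order $m^{-N}$ for the number of smallest index.
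\end{abstract}
\maketitle

\section{Introduction and main results}

This paper is about the accuracy with which the number of critical points of a Gaussian $SU(m+1)$ polynomial is predicted by its mean, when the degree $N$ is fixed and the dimension $m$ is large. The mean was studied by Douglas, Shiffman and Zelditch \cite{DSZ1,DSZ2} and by Baugher \cite{B}. Garcia \cite{G} expressed it through the Wishart ensemble and found its exponential growth rate, both in total and for a given Morse index. These counts are exponentially large, so one might expect their relative fluctuations to be exponentially small. We prove a polynomial lower bound for every index, and we show that it is attained for the indices which carry most of the critical points.

The closest earlier results on concentration concern the real analogue, the pure spherical $p$-spin model, whose first moment was computed by Auffinger, Ben Arous and \v Cern\'y \cite{ABC}. Subag \cite{S} proved that the ratio of the count to its mean tends to one at low energies. Subag and Zeitouni \cite{SZ} extended this to higher energies for large $p$; see also the survey \cite{S2}. These results do not identify the size or the law of the fluctuations. To our knowledge, neither has been found in high dimension, in the real or the complex case.

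We expand the count in Wiener chaos, a method going back to Slud \cite{Sl} and Kratz and Le\'on \cite{KL}. The second chaos vanishes and the fourth dominates, as Cammarota and Marinucci \cite{CM} found for spherical harmonics of large degree on $S^2$. The exponents here come from a further cancellation, which is special to holomorphic sections. The alternating sum of the counts is a Chern number, so it does not fluctuate, and yet it has the same exponential size as the total. A differential equation for Wishart averages lets us compare each count with this sum.

We use the setting and the normalization of \cite{G}. Throughout, $N\ge3$ is fixed and
$$n=m+1,\qquad c=\frac{2(N-1)}N .$$
A section $s$ of $\mathcal O(N)\to\CP^m$ is a polynomial $T(Z,\dots,Z)$, where $T$ is a symmetric $N$-tensor on $\C^n$. We give $T$ the density proportional to $e^{-\|T\|^2}$, with the Frobenius norm. Then $\E\|s(z)\|_h^2=1$ for the Fubini--Study metric $h$. The critical points are the zeros of the Chern derivative $\nabla s$. Their Morse indices, taken for $\log\|s\|_h^2$, lie between $m$ and $2m$.

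For a nonempty set $S\subset\{0,\dots,m\}$, let $\cN_S$ be the number of critical points whose index lies in $m+S$. Their mean critical value is
$$\theta_S=\frac1{\E\,\cN_S}\ \E\sum_{z:\ \nabla s(z)=0,\ \operatorname{Ind}(z)\in m+S}\|s(z)\|_h^2 .$$

Our first main result is the lower bound.

\begin{theorem}\label{lower}
For each $N\ge3$ there is $\epsilon_N>0$ such that, for all large $m$ and all nonempty $S$,
$$\frac{\sqrt{\Var\cN_S}}{\E\,\cN_S}\ \ge\ \epsilon_N\,\theta_S\,m^{1-N}.$$
Moreover $\theta_S\ge c/(m+c)$, so this ratio is always at least of order $m^{-N}$.
\end{theorem}

For the indices in {\sc Theorem} 1.1 of \cite{G} the bound is larger by a factor $m^2$.

\begin{corollary}
Suppose that $k$ is fixed, or that $k/m\to\gamma\in(0,1)$. For the number of critical points of index $2m-k$, the ratio of the standard deviation to the mean is at least of order $m^{2-N}$.
\end{corollary}
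\begin{proof}
By {\sc Theorem} 4.1 and {\sc Lemma} 5.1 of \cite{G}, there is $\delta>0$ such that critical values below $\delta m$ contribute at most $e^{-\delta m^2}$ to the expected count. The whole expectation is at least $e^{-Cm}$. Hence $\theta_S\ge\delta m/2$ for large $m$.
\end{proof}

To describe the fluctuations, view $T$ as an $n^j\times n^{N-j}$ matrix $T_j$ and put $I_j=\tr(T_jT_j^*)^2$. Note that $I_j=I_{N-j}$. For a homogeneous polynomial $P$ in $T$ and $\overline T$, the Wick ordering $\wick P$ is $P$ minus its $L^2$ projection on the polynomials of lower degree. Define
\begin{gather*}
X_m=-\frac{(N!)^2}{n^{2N-1}}\sum_{j=1}^{N-1}w_j\,\wick{I_j},\qquad
w_j=\frac12\binom Nj\binom{N-2}{j-1}\left(1-\frac{j(N-j)}{(N-1)^2}\right),\\
\sigma_N^2=(N!)^2\sum_{j=1}^{N-1}\binom{N-2}{j-1}^2\left(1-\frac{j(N-j)}{(N-1)^2}\right)^2>0 .
\end{gather*}
Our second main result shows that {\sc Theorem} \ref{lower} is sharp when the count is within a polynomial factor of the total.

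\begin{theorem}\label{clt}
Fix $N\ge3$, and let $S=S(m)$ satisfy
\begin{equation}\label{hyp}
\E\,\cN_S\ge m^{-B}(N-1)^m
\end{equation}
for a fixed $B$. Then, as $m\to\infty$,
$$\left\|\frac{\cN_S}{\E\,\cN_S}-1-\theta_SX_m\right\|_{L^2}=o\big(\theta_S\,m^{1-N}\big).$$
Furthermore $m^{N-1}X_m$ converges, in law and with all moments, to a centered Gaussian of variance $\sigma_N^2$.
\end{theorem}

Thus a single quartic polynomial in the coefficients of $s$ drives all these counts.

\begin{corollary}\label{total}
Let $\cN$ be the total number of critical points, and let $\mathcal Z$ be a standard real Gaussian. Then
$$\left(m^{N-1}\Big(\frac{\cN}{\E\,\cN}-1\Big),\ m^N\Big(\frac{\cN_{\{0\}}}{\E\,\cN_{\{0\}}}-1\Big)\right)\longrightarrow\left(\frac{N-1}{N-2},\ \frac{2(N-1)}N\right)\sigma_N\mathcal Z$$
in law, and the second moments converge. In particular, no deterministic sequence $a_m$ satisfies $m^{N-1}(\cN/a_m-1)\to0$ in probability.
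\end{corollary}
\begin{proof}
{\sc Lemma} \ref{values} verifies \eqref{hyp} and gives $\theta_S$ in both cases. The last assertion holds because the limit is not a constant.
\end{proof}

For cubics, the relative variances of these two counts are asymptotic to $72m^{-4}$ and $32m^{-6}$.

Our third main result says that, once polynomials of bounded degree are allowed in place of a constant, the counts satisfying \eqref{hyp} can be predicted to any polynomial accuracy.

\begin{theorem}\label{poly}
For every $N\ge3$ and $A>0$ there is $q_0$ with the following property. For all large $m$ and all $S$, the $L^2$ distance from $\cN_S$ to the polynomials in $T,\overline T$ of degree at most $2q_0$ is at most $m^{-A}(N-1)^m$.
\end{theorem}

For exponentially rarer critical points, such as local maxima, we obtain the lower bound on the variance but no matching upper bound or limit law.

{\sc Section} 2 collects facts about jets and Wiener chaos. {\sc Section} 3 treats the Wishart ensemble and derives the differential equation. In {\sc Section} 4 we use it to estimate each chaos of fixed order. {\sc Section} 5 gives a bound for pairs of critical points, and the main results are proved in {\sc Section} 6. Constants may depend on $N$ and on other fixed parameters, but never on $m$ or $S$.

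\section{Jets of sections and Wiener chaos}

Let $Z\in\C^n$ be a unit vector and $e_1,\dots,e_m$ an orthonormal basis of $Z^\perp$. The $2$-jet of $s$ at $Z$ is given by
$$v=T(Z^N),\qquad b_i=\sqrt N\,T(Z^{N-1},e_i),\qquad H_{ij}=\binom N2^{1/2}T(Z^{N-2},e_i,e_j).$$
These are independent, with densities proportional to $e^{-|v|^2}$, $e^{-|b|^2}$ and $e^{-\tr HH^*}$. If $f(z)$ represents $s$ in the corresponding affine chart, then $\nabla s$ is represented by
\begin{equation}\label{grad}
\partial f-\frac{Nf\,\bar z}{1+|z|^2}=\sqrt N\,b+\sqrt{2N(N-1)}\,Hz-Nv\bar z+O(\|T\|\,|z|^2),\qquad |z|\le2 .
\end{equation}
Put $x=|v|^2/c$. At a critical point, the index is $m$ plus the number of negative eigenvalues of $HH^*-x$; see \cite{DSZ1,G}.

Let $d_m=n!/2^m$. For a Hermitian matrix $M$, put $\chi_S(M)=|\det M|/d_m$ if the number of its negative eigenvalues lies in $S$, and $\chi_S(M)=0$ otherwise. Write
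$$F_S(v,H)=\chi_S(HH^*-x),\qquad \Lambda=n(N-1)^m .$$
Let $T_0$ be a deterministic tensor, with jet $(v_0,b_0,H_0)$ at $Z$. The Kac--Rice formula \cite[Chapter 6]{AW} gives
\begin{equation}\label{KR}
\E\,\cN_S(T+T_0)=\Lambda\int e^{-|b_0|^2}\,\E F_S(v+v_0,H+H_0)\,dZ,
\end{equation}
where $dZ$ is the uniform probability measure on the sphere. Almost surely the critical points are nondegenerate, so their number is bounded by B\'ezout's theorem. Also, $\sum_k(-1)^k\cN_{\{k\}}$ is almost surely constant. It counts the zeros of $\nabla s$ with signs, and therefore equals the top Chern number of $T^*\CP^m\otimes\mathcal O(N)$.

We recall some facts on Wiener chaos from \cite{J}. Let $Y\in L^2$ be invariant under $T\mapsto e^{i\alpha}T$. Then $Y$ is an orthogonal sum $\sum_qY^{[q]}$, where $Y^{[q]}$ lies in the chaos of order $2q$. We have $Y^{[q]}=\wick{P_q}$, where $P_q$ is the Taylor term of bidegree $(q,q)$ of $T_0\mapsto\E\,Y(T+T_0)$. If $P(T)=\langle\mathsf AT^{\otimes q},T^{\otimes q}\rangle$, then
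\begin{equation}\label{HS}
\|\wick P\|_{L^2}\le q!\,\|\mathsf A\|_{HS}.
\end{equation}
Equality holds when $\mathsf A$ is supported on the $q$th symmetric power of the space of symmetric tensors.

\begin{lemma}\label{quartic}
Let $\omega_j=\omega_{N-j}$ be real, and let $Y=n^{-N}\sum_{j=1}^{N-1}\omega_j\wick{I_j}$. Then
$$\Var Y=\big(1+O(1/n)\big)\frac4{(N!)^2}\sum_j\omega_j^2\binom Nj^{-2}.$$
For fixed $\omega$, the moments of $Y$ converge to those of a centered Gaussian.
\end{lemma}
\begin{proof}
Among the permutations of two blocks of $N$ slots, $(N!)^2\binom Nj^2$ move exactly $j$ slots from the first block to the second. The operator representing $I_j$ is their average. Each permutation operator has squared Hilbert--Schmidt norm $n^{2N}$, and two distinct ones have inner product at most $n^{2N-1}$. Since $\omega_j=\omega_{N-j}$, equality holds in \eqref{HS}. This gives the variance.

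Draw $I_j$ as a graph with four vertices, the tensors, and $2N$ edges, the contractions. It is connected for $0<j<N$. The $p$th moment is a sum over pairings of the vertices of $p$ such graphs, with no pair inside one graph, and over matchings of the indices of paired vertices. A term is a constant times $n^{\ell-Np}$, where $\ell$ is the number of index loops. Each loop uses at least two of the $2Np$ edges, so a term survives in the limit only if each loop uses exactly two. In that case, if a vertex is paired into some graph, its neighbors are paired into the same graph. By connectedness the graphs are then matched in pairs, and these terms give the Gaussian moments.
\end{proof}

Put $\tau_l=\tr(2HH^*/n)^l$, and write $\tau_\mu=\prod_i\tau_{\mu_i}$ for a partition $\mu$. We also set
$$\alpha_0=|v|^2,\qquad \alpha_1=|b|^2/n,\qquad \alpha_2=\tau_1/n.$$

\begin{lemma}\label{avg}
Let $q=i+l+|\mu|$ be fixed. The Wick ordering of $\int|v|^{2i}|b|^{2l}\tau_\mu\,dZ$ has $L^2$ norm $O(n^{-i+q(1-N/2)})$. Up to quartics whose Wick orderings have norm $O(n^{-N-1})$,
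$$\int\alpha_i\alpha_k\,dZ=\frac{(N!)^2}{n^{2N}}\sum_{j=0}^N\binom{N-i}j\binom{N-k}jI_j,\qquad
\int\frac{\tau_2}{n^2}\,dZ=\frac{(N!)^2}{n^{2N}}\sum_{j=1}^{N-1}\binom{N-2}{j-1}^2I_j .$$
\end{lemma}
\begin{proof}
Write each contraction over $Z^\perp$ as a full contraction minus a contraction with $ZZ^*$. The integral of $(ZZ^*)^{\otimes\ell}$ is the sum of the $\ell!$ permutation operators divided by $n(n+1)\cdots(n+\ell-1)$. Hence each factor $|v|^2$ costs $n^{-N}$, each factor $|b|^2$ or $HH^*/n$ costs $n^{1-N}$, and each subtracted $ZZ^*$ costs a further $n^{-1}$. What remains is a bounded number of complete contractions of $T^{\otimes q}$ with its conjugate. By \eqref{HS}, their Wick orderings have norm at most $q!\,n^{Nq/2}$. This proves the first claim.

For the two formulas we may therefore drop the subtracted terms. Two blocks of sizes $p$ and $p'$ have $p!\,p'!\binom pj\binom{p'}j$ permutations moving $j$ slots across. We apply this with $(p,p')=(N-i,N-k)$ for the first formula. For the second we take $p=p'=N-2$, and note that in $\tau_2$ each $T$ is already contracted once with each $\overline T$.
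\end{proof}

\section{The Wishart ensemble and a differential equation}

Let $X$ be a real $n\times m$ matrix with independent centered Gaussian entries of variance $1/2$, and let $W=X^TX$. By the Cauchy--Binet formula, a principal $j\times j$ minor of $W$ has mean $2^{-j}n!/(n-j)!$. In particular $\E\det W=d_m$. As observed in \cite{G}, the eigenvalues of $W$ and of $HH^*$ have the same density, proportional to $|\Delta(\lambda)|e^{-\sum\lambda_i}$, where $\Delta$ is the Vandermonde determinant. We need a noncentral version of this fact.

\begin{lemma}\label{noncentral}
Suppose that a complex symmetric $m\times m$ matrix $H_0$ and a real $n\times m$ matrix $X_0$ have the same singular values. Then the singular values of $H+H_0$ and of $X+X_0$ have the same law.
\end{lemma}
\begin{proof}
Let $U(m)$ act by $H\mapsto UHU^T$, and let $O(n)\times O(m)$ act on real matrices. In both cases the real diagonal matrices meet the orbits orthogonally. The orbit volume is proportional to $\prod\sigma_i\prod_{i<j}|\sigma_i^2-\sigma_j^2|$ in both cases, where the $\sigma_i$ are the singular values. So the two Euclidean Laplacians have the same radial part. On polynomials, averaging over the added Gaussian is the exponential of one quarter of the Laplacian. Hence all symmetric polynomials in the $\sigma_i^2$ have equal means, and the Gaussian tails ensure that these means determine the law.
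\end{proof}

Write $\langle u(t)\rangle=\E[u(|v|^2)F_S]/\E F_S$ for the average of a function of the critical value. Thus $\theta_S=\langle t\rangle$. Let $0<\lambda_0<\dots<\lambda_m$ be $n$ points with density proportional to $|\Delta(\lambda)|e^{-\sum\lambda_i}$. In our normalization, {\sc Theorem} 4.1 of \cite{G} states that
\begin{equation}\label{garcia}
\langle u(t)\rangle\,\E\,\cN_S=c(N-1)^m\sum_{k\in S}\E\big[u(c\lambda_k)e^{-(c-1)\lambda_k}\big].
\end{equation}

\begin{lemma}\label{values}
\begin{enumerate}
\item $\theta_S\ge c/(m+c)$, with equality for $S=\{0\}$. Also $\E\,\cN_{\{0\}}\sim c(N-1)^m$.
\item $\langle t^2\rangle\le(2c+o(1))\,n\theta_S$, uniformly in $S$.
\item Under \eqref{hyp}, $\langle t^i\rangle=O(\theta_S\log^in)$ for each fixed $i\ge1$.
\item For $S=\{0,\dots,m\}$ we have $\theta_S\to(N-1)/(N-2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The variable $\lambda_0$ is exponential with rate $n$ and independent of the differences $\lambda_k-\lambda_0$. The weight in \eqref{garcia} changes this rate to $m+c$.

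(2) Let $L=(2+\epsilon)n$. Gaussian concentration for the largest singular value shows that $\E[\lambda_m^2;\lambda_m>L]$ is exponentially small. Consequently $\E[\lambda_k;\lambda_k\le L]\ge1/(2n)$ for large $n$. The weight in \eqref{garcia} is decreasing, so the values $\lambda_k>L$ contribute $o(\theta_S)$ to $\langle t^2\rangle$. The others contribute at most $cL\theta_S$.

(3) By \eqref{garcia} and \eqref{hyp}, the values $t>C\log n$ contribute at most $n^{-2}$ if $C$ is large. Now use (1).

(4) Fix $z>0$ and let $R=\sum(\lambda_i+z)^{-1}$. Integration by parts along the vector field with components $\lambda_i/(\lambda_i+z)$ gives the loop equation
$$\E\Big[\frac z2R^2+\frac z2\sum(\lambda_i+z)^{-2}+zR\Big]=n .$$
The middle term is at most $R/2$. The Gaussian Poincar\'e inequality gives $\Var R\le C\,\E\sum\lambda_i(\lambda_i+z)^{-4}\le Cz^{-2}\E R$. Hence $\E R\sim\sqrt{2n/z}$.

By the continuity theorem for Stieltjes transforms, $n^{-1/2}\E\sum\delta_{\lambda_i}$ converges to $\sqrt2\,d\lambda/(\pi\sqrt\lambda)$, when tested against continuous functions that are $o(1/\lambda)$ at infinity. So \eqref{garcia} gives $\theta_S\to c/(2(c-1))=(N-1)/(N-2)$.
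\end{proof}

\begin{lemma}\label{sup}
Let $D(H)=d_m^{-1}\sup_{y\ge0}e^{-y}|\det(HH^*-y)|$. For each integer $p\ge1$ there is $C_p$ with $\E D(H)^p\le n^{C_p}$.
\end{lemma}
\begin{proof}
Put $P(y)=\det(HH^*-y)$, and let the supremum be attained at $y_*$. By Markov's inequality for polynomials, $|P|\ge|P(y_*)|/2$ on a subinterval of $[y_*,y_*+1]$ of length $1/(4m^2)$. Therefore
$$(d_mD(H))^p\le n^C\int_{\R_+^p}|\Delta(y)|\prod_{i=1}^pe^{-y_i}|P(y_i)|\,dy .$$
The integral has mean $J_{m+p}/J_m$, where $J_m=\int_{\R_+^m}|\Delta(\lambda)|e^{-\sum\lambda_i}d\lambda$. Shifting all variables by the smallest one shows that $J_{m+1}=d_mJ_m$. Thus $J_{m+p}/J_m\le n^Cd_m^p$.
\end{proof}

We turn to the differential equation. Let $\chi$ be any linear combination of the $\chi_S$. For a positive definite real matrix $Y$, put
\begin{equation}\label{defg}
\psi(Y)=\E\,\chi(W-Y),\qquad g(Y)=\int_0^\infty\psi(tY)e^{-t}dt .
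\end{equation}
By Sylvester's law of inertia, $\chi(W-tY)=\det Y\cdot\chi(Y^{-1/2}WY^{-1/2}-t)$. This moves $Y$ into a Gaussian covariance, so $\psi$ and $g$ are smooth. They are symmetric functions of the eigenvalues $y_1,\dots,y_m$ of $Y$. Let $\mathcal E=\sum y_j\partial_j$.

\begin{proposition}
The function $g$ satisfies
\begin{equation}\label{pde}
y_1\partial_1^2g-\partial_1g+\frac12\sum_{j\ne1}y_j\frac{\partial_1g-\partial_jg}{y_1-y_j}=(\mathcal E+1)(g-y_1\partial_1g).
\end{equation}
\end{proposition}

The equation for $\psi$ in the proof is a case of Muirhead's system for the confluent hypergeometric function of a matrix argument \cite{M}. What matters here is that it holds for every Morse index.

\begin{proof}
Let $\partial$ be the symmetric matrix of derivatives defined by $d\varphi=\tr(\partial\varphi\,dY)$. The function $\chi$ is locally Lipschitz, and $M\partial\chi(M)=\chi(M)I$ almost everywhere. Hence
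\begin{equation}\label{euler}
\psi I=\E[W\,\partial\chi(W-Y)]+Y\partial\psi .
\end{equation}
Let $\Omega=\E[W\chi(W-Y)]$. By Gaussian integration by parts, the expectation in \eqref{euler} equals $\Omega-\frac n2\psi I$. Since $\Omega$ is symmetric, we get
$$\Omega_{1j}=\Big(\frac n2+1\Big)\psi\,\delta_{1j}-\sum_lY_{jl}\partial_{l1}\psi .$$
On the other hand, the $(1,1)$ entry of that expectation is $-\sum_j\partial_{j1}\Omega_{1j}$. We substitute the last formula and use $\sum_j\partial_{j1}Y_{jl}=\frac n2\delta_{1l}$. Then \eqref{euler} becomes
$$\sum_{j,l}Y_{jl}\partial_{j1}\partial_{l1}\psi-\partial_{11}\psi=\psi-(Y\partial\psi)_{11}.$$
At a diagonal $Y$, second order perturbation theory gives $\partial_{j1}^2\psi=\frac12(\partial_1\psi-\partial_j\psi)/(y_1-y_j)$ for $j\ne1$. So $\psi$ satisfies \eqref{pde} without the factor $\mathcal E+1$.

It follows that $\psi(tY)$ satisfies \eqref{pde} with $t$ in place of that factor. We integrate in $t$ and use $\int t\psi(tY)e^{-t}dt=(\mathcal E+1)g$. The integration is valid in the sense of distributions, which suffices because $g$ is smooth.
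\end{proof}

For large $m$, this equation controls the Taylor coefficients of $g$ by its restriction $\phi(y)=g(yI)$ to scalar matrices. Put
$$y_0=1/c,\qquad \delta_j=y_j-y_0,\qquad u_k=\frac1m\sum_{j=1}^m\delta_j^k .$$
Write the Taylor series of $g$ at $y_0I$ as $\Psi(u_1,u_2,\dots)$, where $u_k$ has degree $k$. This expression is unique in degrees up to $m$. Subscripts on $\Psi$ denote partial derivatives.

\begin{lemma}\label{taylor}
For fixed $d$ and large $m$, the coefficients of $\Psi$ of degree at most $d$ are $O(\max_{i\le d}|\phi^{(i)}(y_0)|)$.
\end{lemma}
\begin{proof}
We have $\partial_jg=m^{-1}\sum_kk\delta_j^{k-1}\Psi_k$ and $\mathcal Eu_k=k(y_0u_{k-1}+u_k)$, with $u_0=1$. Hence \eqref{pde} reads
$$\frac12\sum_{k\ge2}k\Psi_k\sum_{i+l=k-2}\delta_1^i(y_0u_l+u_{l+1})=(\mathcal E+1)\Psi+\frac1m\mathcal R\Psi .$$
Here $\mathcal R$ has bounded coefficients in each degree and lowers the degree by at most two, while $\mathcal E$ lowers it by at most one. For $m>d$ the polynomials $\delta_1,u_1,\dots,u_d$ are algebraically independent, so we can compare coefficients.

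Let $\Psi^{(d)}$ be the part of degree $d$, and let $|\Psi^{(d)}|$ be its largest coefficient in absolute value. The terms of degree $d-2$ give
$$\sum_{k\ge2}k\Psi^{(d)}_k\sum_{i+l=k-2}\delta_1^iu_l=O\Big(\max_{d'<d}|\Psi^{(d')}|+\frac{|\Psi^{(d)}|}m\Big).$$
The left side is a linear function of $\Psi^{(d)}$ which does not depend on $m$. By looking at the highest power of $\delta_1$, we see that it vanishes only on multiples of $u_1^d$. Finally, $\Psi^{(d)}(1,1,\dots)=\phi^{(d)}(y_0)/d!$. These two linear functions together are injective, and the lemma follows by induction on $d$.
\end{proof}

\section{Chaos of the number of critical points and the Wishart ensemble}

Write $\theta=\theta_S$, and put
$$\theta_2=\langle t^2\rangle-4\theta,\qquad \kappa_q=\max_{1\le i\le q}\langle t^i\rangle,\qquad w_j'=(1-y_0)\binom{N-2}{j-1}^2-\frac12\binom{N-2}j\binom{N-2}{j-2}.$$
By {\sc Lemma} \ref{values}, $\theta_2=O(n\theta)$.

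\begin{theorem}\label{chaos}
We have $\cN_S^{[1]}=0$ and
\begin{equation}\label{fourth}
\frac{\cN_S^{[2]}}{\E\,\cN_S}=-\frac{(N!)^2}{n^{2N-1}}\sum_{j=1}^{N-1}\Big(\theta w_j-\frac{\theta_2}nw_j'\Big)\wick{I_j}+O_{L^2}(\theta n^{-N}).
\end{equation}
For each fixed $q\ge3$, $\|\cN_S^{[q]}\|_{L^2}/\E\,\cN_S=O(\kappa_qn^{-1+q(1-N/2)})$.
\end{theorem}

\begin{proof}
\emph{Step 1: subtracting the Chern number.} Let $\phi_S$ be the function $\phi$ attached to $\chi_S$. Then
$$\phi_S(y)=\frac1y\int_0^\infty\psi(uI)e^{-u/y}du,\qquad \phi_S(y_0)=\E F_S .$$
Differentiating, we find that $y_0^i\phi_S^{(i)}(y_0)/\phi_S(y_0)$ is the average $\langle\cdot\rangle$ of a fixed polynomial in $t$ of degree $i$, with constant term $(-1)^ii!$. For $i=1,2$ these polynomials are $t-1$ and $t^2-4t+2$.

The alternating count corresponds to $\det/d_m$. The means of the principal minors of $W$ show that its function $\phi$ is
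$$\phi_*(y)=\sum_{i=0}^m\binom mi\frac{(-2y)^i}{i+1}=\frac{1-(1-2y)^n}{2ny}.$$
Since $|1-2y_0|=1/(N-1)\le1/2$, the ratio $y_0^i\phi_*^{(i)}(y_0)/\phi_*(y_0)$ equals $(-1)^ii!$ up to an exponentially small error.

From now on we take
$$\chi=\frac{\chi_S}{\phi_S(y_0)}-\frac{\det}{d_m\phi_*(y_0)},\qquad F=\chi(HH^*-x).$$
The alternating count is constant, so \eqref{KR} gives
\begin{equation}\label{shift}
\frac{\E\,\cN_S(T+T_0)}{\E\,\cN_S}-1=\int e^{-|b_0|^2}\Theta(v_0,H_0)\,dZ,\qquad \Theta(v_0,H_0)=\E F(v+v_0,H+H_0).
\end{equation}
For this $\chi$ we have $\phi(y_0)=0$ and $\phi^{(i)}(y_0)=O(\kappa_i)$. Moreover $y_0\phi'(y_0)=\theta$ and $y_0^2\phi''(y_0)=\theta_2$, up to exponentially small errors. Since $\theta\ge1/n$, these errors are absorbed in those of the theorem, and we omit them.

\emph{Step 2: from $g$ to $\Theta$.} By invariance, the Taylor series of $\Theta$ is a series in $|v_0|^2$ and the $\tau_l(H_0)$. Take $v_0$ to be complex Gaussian with variance $\xi$. Independently, give $H_0$ the singular values of a real $n\times m$ matrix with independent Gaussian rows of covariance $\Xi/2$. {\sc Lemma} \ref{noncentral} and \eqref{defg} show that
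$$G(\xi,\Xi):=\E\,\Theta(v_0,H_0)=\det(I+\Xi)\ g\big(y_0(1+\xi)(I+\Xi)^{-1}\big).$$
Put $p_l=\tr\Xi^l$. We have $\E|v_0|^{2i}=i!\,\xi^i$. The $\tau_l(H_0)$ are the power sums of a sample covariance matrix with $n$ samples, so Wick's formula gives
$$\E\tau_\mu=p_\mu+\sum_{|\nu|=|\mu|}O(1/n)\,p_\nu,\qquad \E\tau_1=p_1 .$$
We invert this relation in each fixed degree. The series of $\Theta$ is thus obtained from that of $G$ by the substitution
\begin{equation}\label{subst}
\xi^ip_\mu\longmapsto\frac{|v_0|^{2i}}{i!}\Big(\tau_\mu+\sum_{|\nu|=|\mu|}O(1/n)\,\tau_\nu\Big),
\end{equation}
which has no error term in degree one.

\emph{Step 3: the general bound.} At $Y=y_0(1+\xi)(I+\Xi)^{-1}$, the variable $u_k$ equals $(y_0\xi)^k$ plus $1/m$ times a fixed series in $\xi,p_1,p_2,\dots$. Recall that $\Psi(0)=0$. By {\sc Lemma} \ref{taylor}, the coefficients of $G$ of degree at most $q$ are $O(\kappa_q)$, and those of the monomials without $\xi$ are $O(\kappa_q/n)$. The bound for $q\ge3$ now follows from \eqref{shift}, \eqref{subst} and {\sc Lemma} \ref{avg}.

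\emph{Step 4: degrees one and two.} Through degree two,
$$\Psi=\theta\frac{u_1}{y_0}+\frac{\theta_2}2\frac{u_1^2}{y_0^2}+\Psi_2(0)(u_2-u_1^2),$$
where, to the same order,
$$\frac{u_1}{y_0}=\xi-\frac{p_1}m+\frac{p_2-\xi p_1}m,\qquad \frac{u_2-u_1^2}{y_0^2}=\frac{p_2}m-\frac{p_1^2}{m^2}.$$
At $Y=y_0I$, equation \eqref{pde} says that
$$y_0\Big(\frac{\Psi_{11}(0)}{m^2}+\frac{m+1}m\Psi_2(0)\Big)-\frac\theta{my_0}=\theta-\frac{2\theta+\theta_2}m .$$
Since $\Psi_{11}(0)=\theta_2/y_0^2-2\Psi_2(0)$, we obtain $y_0\Psi_2(0)=\theta-\theta_2/m+O(\theta/m)$.

The degree one part of $\Theta$ is a multiple of $|v_0|^2-\tau_1/m$. Its integral over $Z$ is a multiple of $\|T_0\|^2$, by Schur's lemma. It has mean zero when $T_0$ has the law of $T$, so it vanishes. Hence $\cN_S^{[1]}=0$.

The degree two part of $G$ is
$$\theta\Big[p_1\Big(\xi-\frac{p_1}m\Big)+(1+y_0)\frac{p_2}m\Big]+\theta_2\Big[\frac12\Big(\xi-\frac{p_1}m\Big)^2-y_0\frac{p_2}{m^2}\Big],$$
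up to the terms $O(\theta/m)\xi p_1+O(\theta/m^2)p_1^2+O(\theta/m^2)p_2$. We apply \eqref{subst} and include the factor $e^{-|b_0|^2}$. By {\sc Lemma} \ref{avg}, up to $O_{L^2}(\theta n^{-N})$ the left side of \eqref{fourth} is the Wick ordering of
$$\int\Big\{n\theta\Big[(\alpha_2-\alpha_1)(\alpha_0-\alpha_2)+(1+y_0)\frac{\tau_2}{n^2}\Big]+\theta_2\Big[\frac{\alpha_0^2}4-\alpha_0\alpha_2+\frac{\alpha_2^2}2-y_0\frac{\tau_2}{n^2}\Big]\Big\}dZ .$$

For a given $j$ put $\beta_i=\binom{N-2}{j-i}$. Then $\binom{N-1}j=\beta_0+\beta_1$ and $\binom Nj=\beta_0+2\beta_1+\beta_2$. We integrate by {\sc Lemma} \ref{avg} and average the coefficients of $I_j$ and $I_{N-j}$, noting that $j\mapsto N-j$ exchanges $\beta_0$ and $\beta_2$. Apart from the factor $(N!)^2n^{-2N}$, the two brackets give
$$-\beta_1\Big((1-y_0)\beta_1+\frac{\beta_0+\beta_2}2\Big)=-w_j,\qquad (1-y_0)\beta_1^2-\frac{\beta_0\beta_2}2=w_j' .$$
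Both vanish for $j=0$ and $j=N$. This proves \eqref{fourth}.
\end{proof}

\section{Pairs of critical points}

To control the chaos of high order we use the two-point Kac--Rice formula, as in \cite{S,SZ}. Let $Z,Z'$ be unit vectors with inner product $r\in(0,1)$, and put $\rho=\sqrt{1-r^2}$. Choose the two frames so that
$$Z'=rZ+\rho e_1,\qquad Z=rZ'+\rho e_1',\qquad e_i'=e_i\quad(i\ge2).$$
Primes refer to the jet at $Z'$. Let $K=(H_{ij})_{i,j\ge2}$. The coordinates of a jet fall into the groups
$$K,\qquad (b_i,\sqrt2H_{1i})\quad(i\ge2),\qquad (v,b_1,H_{11}).$$
Each group is correlated only with its primed copy. So the cross-covariance matrix $R$ of the normalized coordinates is block diagonal, with blocks of size at most three and entries bounded by one. It equals $r^{N-2}$ times the identity on $K$. For $i\ge2$,
\begin{equation}\label{cov}
\begin{gathered}
\E\,b_i\overline{b_i'}=r^{N-1},\qquad \E\sqrt2H_{1i}\overline{b_i'}=\sqrt{N-1}\,r^{N-2}\rho,\\
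\E\,v\overline{v'}=r^N,\qquad \E\,v\overline{b_1'}=\sqrt N\,r^{N-1}\rho,\qquad \gamma:=\E\,b_1\overline{b_1'}=(N-1)r^{N-2}\rho^2-r^N .
\end{gathered}
\end{equation}
We have $1-\gamma^2\ge\rho^2/C$. Near $r=1$ this follows by expansion. For $0\le r<1$ we have $|\gamma|<1$, because the symmetric products $Z^{N-1}e_1$ and $Z'^{N-1}e_1'$ have different repeated factors.

Let $\E_0$ be the expectation conditional on $b=b'=0$, and define
$$\cK(F,G)=\frac{\E_0[F(v,H)G(v',H')]}{(1-r^{2N-2})^{m-1}(1-\gamma^2)} .$$
Let $F$ be $F_S$ times the indicator of an interval for $|v|^2$, and let $\cN_F$ be the corresponding count. Then
\begin{equation}\label{KR2}
\E\,\cN_F(\cN_F-1)=\Lambda^2\int_0^1\cK(F,F)\,\mu(dr),\qquad \mu(dr)=2mr(1-r^2)^{m-1}dr .
\end{equation}

\begin{lemma}\label{crude}
There are $C,\epsilon>0$ such that, for all $u\ge0$ and $F=F_S\mathbf 1_{|v|^2\ge u}$,
$$\cK(F,F)\,\mu(dr)\le n^Ce^{-\epsilon u}(1+r^2)^{1-m}\,dr .$$
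\end{lemma}
\begin{proof}
We first bound the conditional covariance of $(v,v')$. Passing to sums and differences in \eqref{cov}, we find that its eigenvalues are
$$\nu_\pm=1\pm r^N-\frac{Nr^{2N-2}\rho^2}{1\pm\gamma}.$$
Clearly $\nu_-\le1$. Put $\zeta=Nr^{N-2}\rho^2/(1-r^N)$. The mean value theorem gives $2r^{N-2}\le\zeta\le2$, and therefore
$$\nu_+-1=r^N\frac{N-\zeta}{N+(N-1)\zeta}\le\frac{\zeta(N-\zeta)}{2(N+(N-1)\zeta)} .$$
This is at most $1/4$ for $N=3$ and at most $2/5$ for $N\ge4$. Both bounds are smaller than $c-1=1-2/N$. So for some $\epsilon'>0$, uniformly in $r$,
\begin{equation}\label{expmom}
\E_0\,e^{(1+\epsilon')(x+x')}\le C .
\end{equation}

Next consider the Hermitian matrix
$$\widehat H=\begin{pmatrix}-\sqrt x&H\\ H^*&-\sqrt x\end{pmatrix},\qquad |\det\widehat H|=|\det(HH^*-x)|.$$
Define $\widehat K$ in the same way, and put $\eta=n^{-2}$. If $\sigma$ is the smallest singular value of $\widehat H$, then
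$$|\det\widehat H|\le\min(1,\sigma/\eta)\,|\det(\widehat H+i\eta)| .$$
Up to a constant, the singular values of $\widehat H$ are those of the linear part of \eqref{grad}. Suppose that $b=b'=0$ and $r\ge1/2$. Then \eqref{grad} vanishes at $z=0$ and at a point with $|z|=\rho/r$, so $\sigma\le C\rho\|T\|$. Hence for every $r$ the minimum above is at most $n^C\rho(1+\|T\|)$.

The matrix $\widehat K+i\eta$ has inverse of norm at most $n^2$. Taking its $2\times2$ Schur complement, we get
$$|\det(\widehat H+i\eta)|\le n^C(1+\|T\|)^4\,|Q(\sqrt x-i\eta)|,\qquad Q(w)=\det(KK^*-w^2).$$
By Taylor's formula and Markov's inequality, $|Q(\sqrt x-i\eta)|$ is at most a constant times the maximum of $|Q|$ on $[\sqrt x,\sqrt x+1]$. Altogether, when $b=b'=0$,
$$F_S(v,H)\le n^C\rho\,(1+\|T\|)^5D(K)\,e^{(\sqrt x+1)^2},$$
and the same holds at $Z'$.

Conditioning does not increase the moments of $\|T\|$, and it leaves the law of $K$ unchanged. So H\"older's inequality, {\sc Lemma} \ref{sup} and \eqref{expmom} bound the numerator of $\cK(F,F)$ by $n^C\rho^2e^{-\epsilon u}$. It remains to use $1-\gamma^2\ge\rho^2/C$ and $(1-r^2)/(1-r^{2N-2})\le1/(1+r^2)$.
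\end{proof}

For $N=3$ and $N=4$, the Hessians at two orthogonal points have entries in common. The next lemma shows that an invariant function depends very little on these entries. Its proof uses the symmetric subspace estimate familiar from quantum de Finetti theorems; see \cite{H}. Here and below, degrees refer to the Hermite expansion.

\begin{lemma}\label{row}
Let $F(v,H)\in L^2$ be invariant under $H\mapsto UHU^T$ for $U\in U(m)$. Fix $j_0$ and $\ell$. The part of $F$ which has degree greater than $4(j_0+\ell)$ in $H$, and at most $j_0$ in $K$, has squared norm at most $C_\ell\, m^{-\ell}\|F\|^2$.
\end{lemma}
\begin{proof}
Only the bidegrees $(p,p)$ in $H,\overline H$ occur. Such a component is a $U(m)$-invariant tensor with $2p$ holomorphic and $2p$ antiholomorphic indices, whose entries are functions of $v$. After normalization, the squared norms of its entries define a probability law on the indices.

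By invariance, we may replace $e_1$ by a uniformly random unit vector $e$. So the probability that $\ell$ given holomorphic indices all equal $1$ is at most $\|\E(ee^*)^{\otimes\ell}\|\le\ell!\,m^{-\ell}$. In a term of degree at most $j_0$ in $K$, at least $p-j_0$ holomorphic indices equal $1$. For $p\ge2(j_0+\ell)$, the probability of this event is at most
$$\binom{2p}\ell\binom{p-j_0}\ell^{-1}\ell!\,m^{-\ell}\le4^\ell\ell!\,m^{-\ell}.$$
Summing over $p$ proves the lemma.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{poly}}
Call a quantity \emph{negligible} if it is $O(n^{-2A-3})$. The ratio $\E\,\cN_S/\Lambda^2$ is exponentially small. By \eqref{KR2} and {\sc Lemma} \ref{crude}, we can choose $L_1$ so that the number of critical points with $|v|^2>L_1\log n$, divided by $\Lambda$, has negligible second moment. It therefore suffices to treat
$$F=F_S\mathbf 1_{|v|^2\le L_1\log n}.$$
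By {\sc Lemma} \ref{sup}, $\|F\|_{L^2}\le n^C$.

Let $U_q(F)$ be the Hermite component of degree $2q$ of the distribution $\pi^m\delta_0(b)F(v,H)$. In one complex variable, $\pi\delta_0(b)$ is the sum over $l\ge0$ of the Laguerre polynomials of order $l$ in $|b|^2$. These have norm one and degree $2l$. Put
$$\cK_q(F,G)=\E\big[U_q(F)(v,b,H)\,U_q(G)(v',b',H')\big].$$
By \eqref{KR}, which also holds for $F$, we have $\|\cN_F^{[q]}\|^2=\Lambda^2\int\cK_q(F,F)\,d\mu$. In view of \eqref{KR2}, we must find $q_0$ for which
\begin{equation}\label{goal}
\int\Big(\cK(F,F)-\sum_{q\le q_0}\cK_q(F,F)\Big)d\mu
\end{equation}
is negligible.

We use the following consequence of Mehler's formula. Let $\Gamma$ be a positive diagonal matrix of weights on the coordinates of the jet. Let it act on a Hermite monomial as multiplication by the product of the weights of its factors. Then
\begin{equation}\label{mehler}
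|\cK_q(F,G)|\le\|\Gamma^{-1}R\Gamma^{-1}\|^{2q}\,\|\Gamma U_q(F)\|\,\|\Gamma U_q(G)\| .
\end{equation}

\emph{Step 1: restricting the overlap.} Give $b_2,\dots,b_m$ the weight $r$, the entries of $K$ the weight $r^{1/2}$, and the other coordinates the weight one. By \eqref{cov}, $\|\Gamma^{-1}R\Gamma^{-1}\|\le C$. Let $F^{(j)}$ be the part of $F$ of degree $j$ in $K$, and put $\|F\|_r^2=\sum_jr^j\|F^{(j)}\|^2$. Then \eqref{mehler} gives
\begin{equation}\label{boundq}
|\cK_q(F,G)|\le C_q(1+nr^4)^q\,\|F\|_r\|G\|_r .
\end{equation}
Let $\mathcal I=[n^{-L},L\sqrt{\log n/n}]$. All moments of $nr^2$ under $\mu$ are bounded, so by Cauchy--Schwarz
$$\int_{\mathcal I^c}|\cK_q(F,F)|\,d\mu\le C_q\|F\|^2\mu(\mathcal I^c)^{1/2}.$$
Together with {\sc Lemma} \ref{crude}, this lets us fix $L$ so that $\mathcal I^c$ contributes negligibly to \eqref{goal} for every fixed $q_0$. From now on $r\in\mathcal I$. In particular $nr^3\to0$.

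\emph{Step 2: truncating the dependence on $H$.} We claim that
\begin{equation}\label{boundK}
|\cK(F,G)|\le n^C\|F\|_r\|G\|_r
\end{equation}
for arbitrary $F,G\in L^2$, with $C$ depending on $L$.

Under $\E_0$, the vector $(v,H_{11},\sqrt2H_{12},\dots,\sqrt2H_{1m})$ is centered Gaussian with covariance at most the identity. Its density relative to the unconditioned law is therefore bounded by the inverse determinant of this covariance. Each $\sqrt2H_{1i}$ has conditional variance $1-O(r^2)$, so these entries contribute at least $n^{-C}$ to the determinant.

The contribution of $(v,H_{11})$ is at least the Gram determinant of $v,b_1,H_{11},b_1'$. The first three variables are orthonormal and orthogonal to $T(e_1^N)$. The component of $b_1'$ along $T(e_1^N)$ has modulus $\sqrt N\,r\rho^{N-1}$. So the Gram determinant is at least $Nr^2\rho^{2N-2}\ge n^{-C}$, and the relative density is at most $n^C$. The same is true at $Z'$.

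Now condition on both vectors and apply Mehler's formula to the pair $(K,K')$, which is independent of them and has correlation $r^{N-2}\le r$. The denominator in $\cK$ is bounded below on $\mathcal I$, so Cauchy--Schwarz gives \eqref{boundK}.

Let $F^\flat$ be the part of $F$ of degree at most $Q=4(j_0+\ell)$ in $H$. By {\sc Lemma} \ref{row},
$$\|F-F^\flat\|_r^2\le\big(C_\ell m^{-\ell}+r^{j_0}\big)\|F\|^2 .$$
We fix $j_0$ and $\ell$ large. By \eqref{boundq} and \eqref{boundK}, replacing $F$ by $F^\flat$ then changes the integrand of \eqref{goal} negligibly, again for every fixed $q_0$.

\emph{Step 3: summing the series.} Apply \eqref{mehler} with the weight $r^{3/4}$ on $b_2,\dots,b_m$, the weight $r^{1/4}$ on $v$ and $b_1$, and the weight $r^{-1}$ on $H$. By \eqref{cov}, $\|\Gamma^{-1}R\Gamma^{-1}\|\le Cr^{1/4}$. Also
$$\|\Gamma U_q(F^\flat)\|^2\le\frac{r^{-2Q}\|F\|^2}{(1-r)(1-r^3)^{m-1}}\le n^C,$$
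with $C$ independent of $q$. Hence
\begin{equation}\label{geom}
|\cK_q(F^\flat,F^\flat)|\le n^C(Cr^{1/4})^{2q}.
\end{equation}

The sum of the $\cK_q(F^\flat,F^\flat)$ is $\cK(F^\flat,F^\flat)$. To see this, replace $\pi^m\delta_0(b)$ by $\epsilon^{-m}e^{-|b|^2/\epsilon}$, for which the expansion holds in $L^2$. This multiplies the terms of degree $2l$ in $b$ by $(1+\epsilon)^{-m-l}$, so \eqref{geom} allows us to let $\epsilon\to0$ in the series. The expectation converges too, because $(v,v',b,b')$ is nondegenerate and $F^\flat$ is a polynomial in $H$ with bounded coefficients.

By \eqref{geom}, the sum over $q>q_0$ is negligible on $\mathcal I$ when $q_0$ is large. Thus \eqref{goal} is negligible, and the theorem follows since $\Lambda=n(N-1)^m$. \qed

\subsection{Proof of Theorem \ref{lower}}
We have $\Var\cN_S\ge\|\cN_S^{[2]}\|^2$. For $j=1$,
$$w_1'=\frac{N-2}{2(N-1)},\qquad w_1=Nw_1' .$$
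By {\sc Lemma} \ref{values}(2), uniformly in $S$,
$$\theta w_1-\frac{\theta_2}nw_1'\ge\big(N-2c-o(1)\big)w_1'\theta=\Big(\frac{(N-2)^2}N-o(1)\Big)w_1'\theta .$$
By {\sc Lemma} \ref{quartic}, the main term of \eqref{fourth} therefore has norm at least a constant times $\theta n^{1-N}$. The error term is smaller by a factor of order $n$. The bound on $\theta_S$ is {\sc Lemma} \ref{values}(1). \qed

\subsection{Proof of Theorem \ref{clt}}
Apply {\sc Theorem} \ref{poly} with $A=|B|+N+1$. By \eqref{hyp} and the bound $\theta\ge1/n$, the components of $\cN_S/\E\,\cN_S$ with $q>q_0$ have total norm $o(\theta n^{1-N})$.

By {\sc Theorem} \ref{chaos} and {\sc Lemma} \ref{values}(3), the components with $3\le q\le q_0$ have norm $O(\theta n^{2-3N/2}\log^{q_0}n)$. This is $o(\theta n^{1-N})$ because $N\ge3$. The component with $q=1$ vanishes.

Finally, $\theta_2/n=o(\theta)$ by {\sc Lemma} \ref{values}(3). So \eqref{fourth} shows that the component with $q=2$ is $\theta X_m+o_{L^2}(\theta n^{1-N})$. {\sc Lemma} \ref{quartic} gives the Gaussian limit of $m^{N-1}X_m$, with variance
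$$4(N!)^2\sum_{j=1}^{N-1}w_j^2\binom Nj^{-2}=\sigma_N^2 .$$
This completes the proof. \qed

\end{document}
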